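\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{times}
\usepackage{geometry}

\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\bI{\overline{\mathcal{I}}}
\def\cT{\mathcal{T}}
\def\P{\mathsf{P}}
\def\E{\mathsf{E}}
\def\R{\mathbb{R}}
\def\ud{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title[Hedging with a single trade: a short proof]{Hedging a perpetual American put with a single trade:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cai, De Angelis and Palczewski found the minimum-variance hedge of a perpetual American put for a seller who may trade only once before the stock price leaves a bounded interval. They assumed that an explicit function has at most two zeros. Under this assumption they showed that the trade takes place on exit from an interval whose endpoints are continuous and non-decreasing in the initial stock holding, that the value function is continuously differentiable and uniquely solves a free boundary problem, and that an optimal initial holding satisfies a fixed point equation. We give a short, self-contained proof of these results. After completing a square, the value function is obtained from a concave majorant and the monotonicity of the boundaries from the triangle inequality in $L^2$. The assumption is not needed for smooth fit, for the free boundary problem or for the fixed point equation. An example shows that it can fail, and that the no-trade region can then be disconnected.
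\end{abstract}

\maketitle

\section{Introduction}

This paper gives a short solution of the following hedging problem, due to Cai, De Angelis and Palczewski \cite{CDP}. A trader sells a perpetual American put in a Black--Scholes market and sets up a portfolio of bonds and $h$ shares. She may change the number of shares once before the stock price leaves a bounded interval $(a,b)$. She wants the discounted tracking error at the exit time to have the least possible variance. For an initial price $x$, this least variance is denoted by $V(x,h)$.

The main result of \cite{CDP} is the description of $V$ and of the optimal strategy, given there as a sequence of theorems. It is obtained under the assumption that an explicit function $G(\,\cdot\,,h)$ has at most two zeros (Assumption \ref{ass} below). The function $V$ is continuously differentiable in $x$ and in $h$, and it is the unique solution of a free boundary problem. It is optimal to trade when the price leaves an interval $(x_1^*(h),x_2^*(h))$, and both endpoints are continuous and non-decreasing in $h$. Finally, every optimal initial holding is interior to the admissible range and solves a fixed point equation. We prove all of these statements, and we use no result of \cite{CDP} in doing so.

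The only earlier proof we know is the original one (see also \cite[Chapter 3]{Cai}). It works with a stopping problem whose payoff $M$ has an unwieldy formula. Lipschitz continuity and smooth fit are obtained by pathwise estimates for the absorbed process, the latter by adapting \cite{DP}. Monotonicity of the boundaries rests on a four-part lemma, which compares derivatives of pieces of $V$ and $M$ at the boundaries, and on a further division into three cases.

Our starting point is that $M$ can be eliminated. A trade at price $x$, compared with never trading, saves exactly
\[
\gamma(x)\bigl(h-\Gamma(x)\bigr)^2,
\]
where $\Gamma(x)$ is the best holding after the trade and $\gamma$ is an excessive function. The square root of the expected discounted saving is therefore a weighted $L^2$ norm of $h-\Gamma$, and one application of the triangle inequality gives the monotonicity of the boundaries. After a change of variable, the largest expected saving is the concave majorant of a smooth function. This replaces the pathwise estimates, and it also yields the shape of the no-trade region and the continuity of its endpoints. We need no general theory of optimal stopping and, for these results, no explicit formula for $M$, $\gamma$ or $\Gamma$.

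The proof gives slightly more than \cite{CDP}. Smooth fit, the free boundary problem and the fixed point equation do not require Assumption \ref{ass}. That assumption was supported in \cite{CDP} by numerical tests. We show that it fails for some parameters with $b/a$ large, and that the description of the strategy by two boundaries can fail with it.

Variance-optimal hedging with a given number of trades was studied earlier by Martini and Patry \cite{MP} and by Trabelsi and Trad \cite{TT}; the introduction of \cite{CDP} surveys the wider literature on discrete hedging. Most of our tools are classical. Solving a one dimensional stopping problem by a concave majorant goes back to Dynkin and Yushkevich \cite{DY}. Dayanik and Karatzas \cite{DK} developed the method for discounted diffusions, with the change of variable used here, and derived smooth fit from concavity. The regularity of concave envelopes is treated in general by Griewank and Rabier \cite{GR}, and the link with variational inequalities by Lamberton and Zervos \cite{LZ}. We prove the few facts that we need. R\"uschendorf and Urusov \cite{RU} relate the sign pattern of a running payoff to two-sided stopping rules. Bank and Baumgarten \cite{BB} study stopping problems that depend linearly on a parameter, whereas the dependence on $h$ here is quadratic. We have not seen the argument of Lemma \ref{lem:triangle} or the example of Proposition \ref{prop:example} elsewhere. Steps that follow \cite{CDP} are pointed out where they occur.

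Section \ref{sec:setup} states the problem. In Section \ref{sec:stop} we fix $h$, solve the free boundary problem (Theorem \ref{thm:VI}) and find the shape of the continuation set (Proposition \ref{prop:shape}). This covers Propositions 3.3 and 3.9 and Theorems 3.10 and 3.12 of \cite{CDP}, in the numbering of the arXiv version. Section \ref{sec:bdry} proves monotonicity and continuity of the boundaries (Theorems \ref{thm:mono} and \ref{thm:cont}), which are Theorems 4.3 and 4.4 there. Section \ref{sec:h} deals with the initial holding and recovers Proposition 5.1 and Theorem 5.2 there. The example is in Section \ref{sec:example}, on which nothing else depends. We do not revisit the remarks on $b=\infty$ or the numerical study in \cite{CDP}.

\section{Problem formulation and preliminaries}\label{sec:setup}

Let $W$ be a Brownian motion under the risk neutral measure $\P$, with augmented natural filtration $(\cF_t)_{t\ge0}$. For constants $r,\sigma>0$, the stock price $S=S^x$ solves
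\[
\ud S_t=rS_t\,\ud t+\sigma S_t\,\ud W_t,\qquad S_0=x,
\]
so that $S^x=xS^1$. We write $\E_x$ to indicate the starting point. Put $d:=2r/\sigma^2$. The perpetual put with strike $K>0$ has exercise boundary $\hat a:=K/(1+1/d)$ and price $P(x)=d^{-1}\hat a^{1+d}x^{-d}$ for $x\ge\hat a$ (see \cite[Chapter VII]{PS}). Fix $\hat a\le a<b<\infty$, and let $\cI:=(a,b)$ and $\bI:=[a,b]$. The Delta
\[
p(x):=P'(x)=-(\hat a/x)^{1+d},\qquad x\in\bI,
\]
is smooth and strictly increasing. Let $\tau_\cI$ be the exit time of $S$ from $\cI$, which is a.s.\ finite, and let $\cT_x$ be the set of stopping times $\tau\le\tau_\cI$.

The seller starts a self-financing portfolio with capital $P(x)$. Her stock holding $\theta_t$ equals $h\in\cH:=[p(a),p(b)]$ up to a time $\tau\in\cT_x$. Afterwards it equals a square integrable, $\cF_\tau$-measurable random variable $h_1$. By It\^o's formula, the discounted difference between the portfolio and the option price at $\tau_\cI$ is $\int_0^{\tau_\cI}e^{-rt}(\theta_t-p(S_t))\sigma S_t\,\ud W_t$. By It\^o's isometry, its least variance for given $h$ is
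\begin{equation}\label{eq:V}
V(x,h):=\inf_{\tau,h_1}\E_x\left[\int_0^\tau e^{-2rt}f(S_t,h)\,\ud t+\int_\tau^{\tau_\cI}e^{-2rt}f(S_t,h_1)\,\ud t\right],
\end{equation}
where $f(x,h):=\sigma^2x^2(h-p(x))^2$. The seller then minimises $V(x,h)$ over $h\in\cH$.

We now collect the tools. Let
\[
Au:=\tfrac12\sigma^2x^2u''+rxu'-2ru .
\]
For $u\in C^2(\bI)$ and $\tau\in\cT_x$ we have Dynkin's formula
\begin{equation}\label{eq:dynkin}
\E_x\bigl[e^{-2r\tau}u(S_\tau)\bigr]=u(x)+\E_x\left[\int_0^\tau e^{-2rt}Au(S_t)\,\ud t\right].
\end{equation}
It also holds for $u\in C^1(\cI)$ with $u'$ locally Lipschitz, provided that $S$ stays in a fixed compact subset of $\cI$ up to $\tau$. This follows from the It\^o--Tanaka and occupation times formulae \cite[Chapter VI, \S1]{RY}. The values of $Au$ on a Lebesgue null set play no role, since $S$ spends no time there.

Let $q_2<0<q_1$ solve $q^2+(d-1)q-2d=0$, so that $Ax^{q_1}=Ax^{q_2}=0$. To a function $u$ on $\bI$ we associate a function $\tilde u$ on $[\alpha,\beta]:=[a^{q_1-q_2},b^{q_1-q_2}]$ by
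\[
\tilde u(y):=x^{-q_2}u(x),\qquad y=x^{q_1-q_2}.
\]
The variables $x$ and $y$ are always related in this way. Differentiation gives
\begin{equation}\label{eq:change}
Au(x)=\kappa(x)\,\tilde u''(y),\qquad \kappa(x):=\tfrac12\sigma^2(q_1-q_2)^2x^{2q_1-q_2}>0 .
\end{equation}
At a zero of $u$, the derivatives $u'$ and $\tilde u'$ have the same sign.

For $u\in C^\infty(\bI)$, two integrations in $y$ give a unique $w\in C^\infty(\bI)$ with $Aw=-\sigma^2x^2u$ and $w(a)=w(b)=0$. We denote it by $R[u]$. By \eqref{eq:dynkin},
\[
R[u](x)=\E_x\left[\int_0^{\tau_\cI}e^{-2rt}\sigma^2S_t^2u(S_t)\,\ud t\right].
\]
If $u>0$ on $\cI$, then $\tilde w$ is strictly concave and vanishes at both ends. Hence in this case
\begin{equation}\label{eq:hopf}
R[u]>0\ \text{ on }\cI\qquad\text{and}\qquad R[u]'(a)>0>R[u]'(b).
\end{equation}

\section{The stopping problem for a fixed stock holding}\label{sec:stop}

We first express \eqref{eq:V} through the saving produced by the trade. We then maximise this saving and describe the set of prices at which the seller waits.

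\subsection{Reduction by completing a square}
Set
\[
\gamma:=R[1],\qquad \Gamma:=R[p]/\gamma,\qquad M:=R[p^2]-\gamma\Gamma^2 .
\]
By \eqref{eq:hopf} the zeros of $\gamma$ at $a$ and $b$ are simple, and $R[p]$ vanishes there too. So $\Gamma$ and $M$ extend smoothly to $\bI$, with $M(a)=M(b)=0$. The cost of keeping $h\in\R$ shares until $\tau_\cI$ is
\begin{equation}\label{eq:square}
\widehat M(x,h):=R[(h-p)^2](x)=M(x)+g(x,h),\qquad g(x,h):=\gamma(x)\bigl(h-\Gamma(x)\bigr)^2 .
\end{equation}
By the strong Markov property, the second integral in \eqref{eq:V} has conditional expectation $e^{-2r\tau}\widehat M(S_\tau,h_1)$ given $\cF_\tau$. The bounded choice $h_1=\Gamma(S_\tau)$ is therefore optimal, as in \cite{CDP,MP}, and
\begin{equation}\label{eq:J}
V(x,h)=\inf_{\tau\in\cT_x}J(x,h,\tau),\qquad J(x,h,\tau):=\E_x\left[\int_0^\tau e^{-2rt}f(S_t,h)\,\ud t+e^{-2r\tau}M(S_\tau)\right].
\end{equation}
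Since $A\widehat M=-f$, formula \eqref{eq:dynkin} gives $J(x,h,\tau)=\widehat M(x,h)-\E_x[e^{-2r\tau}g(S_\tau,h)]$. Thus
\begin{equation}\label{eq:U}
V=\widehat M-U,\qquad U(x,h):=\sup_{\tau\in\cT_x}\E_x\bigl[e^{-2r\tau}g(S_\tau,h)\bigr],
\end{equation}
and $M-V=U-g\ge0$. The continuation set, the stopping set and its entry time are
\[
\cC_h:=\{x\in\bI:V(x,h)<M(x)\},\quad \cD_h:=\bI\setminus\cC_h,\quad \tau^*_{x,h}:=\inf\{t\ge0:S^x_t\in\cD_h\}.
\]

The next lemma is contained in \cite[Proposition 3.2]{CDP}. Here it follows from convexity.

\begin{lemma}\label{lem:Gamma}
We have $\Gamma'>0$ on $\cI$ and $p(a)<\Gamma(a)<\Gamma(b)<p(b)$.
\end{lemma}
\begin{proof}
Fix $x_0\in\cI$ and put $c:=\Gamma(x_0)$. The function $w:=R[p-c]=\gamma(\Gamma-c)$ vanishes at $a$, $x_0$ and $b$, and $\tilde w''$ has the sign of $c-p$. If $p(x_0)\le c$, then $\tilde w$ is strictly convex between the first two of these zeros. Otherwise it is strictly concave between the last two. In both cases $0<w'(x_0)=\gamma(x_0)\Gamma'(x_0)$. Finally, by \eqref{eq:hopf},
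\[
\Gamma(a)-p(a)=\frac{R[p-p(a)]'(a)}{\gamma'(a)}>0,\qquad p(b)-\Gamma(b)=\frac{R[p(b)-p]'(b)}{\gamma'(b)}>0.\qedhere
\]
\end{proof}

Following \cite{CDP}, define $G(x,h):=AM(x)+f(x,h)$. By \eqref{eq:square} and \eqref{eq:change},
\begin{equation}\label{eq:Gg}
G=-Ag=-\kappa\,\tilde g''.
\end{equation}

\begin{lemma}\label{lem:G}
Let $h\in\cH$.
\begin{itemize}
\item[(i)] If $h=\Gamma(x)$ for some $x\in\cI$, then $G(x,h)<0$. If $h\le\Gamma(a)$, then $G(\,\cdot\,,h)<0$ on some interval $(a,a+\eps)$. If $h\ge\Gamma(b)$, then $G(\,\cdot\,,h)<0$ on some interval $(b-\eps,b)$.
\item[(ii)] At least one of $G(a,h)$ and $G(b,h)$ is strictly positive.
\end{itemize}
\end{lemma}
\begin{proof}
The product rule gives $A(\gamma k^2)=2kA(\gamma k)-k^2A\gamma+\sigma^2x^2\gamma(k')^2$ for smooth $k$. Taking $k=h-\Gamma$, so that $\gamma k=R[h-p]$, we obtain the formula of \cite[Lemma 3.5]{CDP}:
\[
G=\sigma^2x^2\bigl[(h-\Gamma)(h+\Gamma-2p)-\gamma(\Gamma')^2\bigr].
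\]
By Lemma \ref{lem:Gamma}, the factor $h+\Gamma-2p$ is positive near $a$ and negative near $b$, and $\Gamma'>0$ on $\cI$. This gives (i). As $\gamma(a)=\gamma(b)=0$, the numbers $G(a,h)$ and $G(b,h)$ have the signs of $h-\Gamma(a)$ and $\Gamma(b)-h$, whose sum is positive. This gives (ii).
\end{proof}

\subsection{Solution of the free boundary problem}
The free boundary problem for \eqref{eq:J}, written as an obstacle problem, is
\begin{equation}\label{eq:VI}
\min\{Au+f(\,\cdot\,,h),\,M-u\}=0\ \text{ a.e.\ on }\cI,\qquad u(a)=u(b)=0 .
\end{equation}
Solutions are sought among functions $u\in C(\bI)\cap C^1(\cI)$ with weak second derivative in $L^\infty_{loc}(\cI)$, that is, with $u'$ locally Lipschitz. We build one from a concave majorant, as in \cite{DK}. The usual verification argument then identifies it with $V$ and proves uniqueness at the same time.

\begin{theorem}\label{thm:VI}
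The function $V$ is Lipschitz on $\bI\times\cH$, and $\partial_xV$ exists and is continuous on $\cI\times\cH$. For each $h\in\cH$ the following hold.
\begin{itemize}
\item[(i)] $V(\,\cdot\,,h)$ is the unique solution of \eqref{eq:VI} in the above class, and $\tau^*_{x,h}$ is the smallest optimal stopping time in \eqref{eq:J}.
\item[(ii)] $\tilde U(\,\cdot\,,h)$ is the least concave majorant of $\tilde g(\,\cdot\,,h)$, and it is affine in $y$ on each component of $\cC_h$. Moreover, $\{x\in\cI:G(x,h)<0\}\subseteq\cC_h\subsetneq\cI$.
\item[(iii)] $V(\,\cdot\,,h)\in C^2(\cI\setminus\partial\cC_h)$. At each $x_0\in\partial\cC_h\cap\cI$ we have $\partial_xV(x_0,h)=M'(x_0)$ and
\[
\lim_{\cC_h\ni x\to x_0}\partial_{xx}V(x,h)=\frac{2}{\sigma^2x_0^2}\bigl(2rM(x_0)-rx_0M'(x_0)-f(x_0,h)\bigr).
\]
\end{itemize}
\end{theorem}
\begin{proof}
We fix $h$ and omit it from the notation where possible.

({\em The concave majorant}). Let $\Phi$ be the least concave majorant of $\tilde g$ on $[\alpha,\beta]$, and let $L$ bound $|\tilde g'|$ and $|\tilde g''|$ for all $h\in\cH$. Since $\tilde g$ vanishes at both ends,
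\[
0\le\tilde g(y)\le\Phi(y)\le L\min\{y-\alpha,\beta-y\}.
\]
So $\Phi$ vanishes at both ends and, being concave, is $L$-Lipschitz. It is affine on each component of $\{\Phi>\tilde g\}$, for otherwise replacing a short arc by its chord would give a smaller concave majorant.

Call $y\in(\alpha,\beta)$ a contact point if $\Phi(y)=\tilde g(y)$. Any supporting line of $\Phi$ at such a point lies above $\tilde g$ and touches it, so it is the tangent to $\tilde g$. Hence $\Phi$ is differentiable on $(\alpha,\beta)$, and
\begin{equation}\label{eq:contact}
\Phi'=\tilde g'\quad\text{and}\quad\tilde g''\le0\qquad\text{at contact points.}
\end{equation}
Let $\alpha<y_1<y_2<\beta$. If $[y_1,y_2]$ has no contact point, then $\Phi'(y_1)=\Phi'(y_2)$. Otherwise $\Phi'(y_1)$ and $\Phi'(y_2)$ are the values of $\tilde g'$ at the first and last contact points in $[y_1,y_2]$. Thus $\Phi'$ is $L$-Lipschitz too.

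The function $u_0(x):=\widehat M(x)-x^{q_2}\Phi(y)$ therefore has the required regularity. It vanishes at $a$ and $b$, and
\[
M-u_0=x^{q_2}(\Phi-\tilde g)\ge0,\qquad Au_0+f=-\kappa\,\Phi''\ge0\quad\text{a.e.}
\]
The second expression is zero wherever the first is positive, so $u_0$ solves \eqref{eq:VI}.

({\em Verification}). Let $u$ be any solution, $x\in\cI$ and $\tau\in\cT_x$. Apply \eqref{eq:dynkin} at the minimum of $\tau$ and the exit time from $(a+1/n,b-1/n)$, and let $n\to\infty$. As $Au+f\ge0$ a.e., and $u$ and $f$ are bounded and continuous on $\bI$, monotone and dominated convergence give
\[
J(x,h,\tau)-u(x)=\E_x\left[\int_0^\tau e^{-2rt}(Au+f)(S_t)\,\ud t+e^{-2r\tau}(M-u)(S_\tau)\right].
\]
This is trivially true for $x\in\{a,b\}$ as well. Both terms on the right are non-negative, and both vanish when $\tau$ is the entry time of the closed set $\{u=M\}\supseteq\{a,b\}$. Hence $u=V$ and $\tau^*_{x,h}$ is optimal. Any optimal $\tau$ must have $S_\tau\in\cD_h$ a.s., so $\tau\ge\tau^*_{x,h}$. This proves (i).

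({\em The remaining claims}). We now know that $V=u_0$, that is, $\tilde U=\Phi$. By \eqref{eq:Gg} and \eqref{eq:contact}, $G\ge0$ on $\cD_h\cap\cI$. If $\cC_h$ were all of $\cI$, then $\Phi$ would be affine and hence zero, contradicting $\Phi>\tilde g\ge0$. This proves (ii).

The function $V$ equals $M$ on $\cD_h$, and it is a smooth solution of $AV=-f$ on $\cC_h$. At $x_0\in\partial\cC_h\cap\cI$ we have $V=M$ and, by \eqref{eq:contact}, $\partial_xV=M'$. Letting $x\to x_0$ in $AV=-f$ gives (iii).

Since $L$ does not depend on $h$, both $V$ and $\partial_xV$ are Lipschitz in $x$, uniformly in $h$. By \eqref{eq:U}, $|U(x,h)-U(x,h')|\le\max_{\bI}|g(\,\cdot\,,h)-g(\,\cdot\,,h')|$, so $V$ is jointly Lipschitz. Its difference quotients in $x$ are jointly continuous and converge locally uniformly to $\partial_xV$, which is therefore jointly continuous.
\end{proof}

\subsection{Shape of the continuation set}
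The following hypothesis is Assumption 1 of \cite{CDP}. It is in force only where stated.

\begin{assumption}\label{ass}
For every $h\in\cH$, the function $G(\,\cdot\,,h)$ has no more than two zeros in $\cI$.
\end{assumption}

\begin{proposition}\label{prop:shape}
Under Assumption \ref{ass}, for each $h\in\cH$ the set $\cC_h$ is a non-empty interval $(x^*_1(h),x^*_2(h))\ne\cI$ containing $\{x\in\cI:G(x,h)<0\}$. If $h\le\Gamma(a)$ then $x_1^*(h)=a$, and if $h\ge\Gamma(b)$ then $x^*_2(h)=b$. Moreover,
\begin{equation}\label{eq:sides}
\begin{aligned}
(a,x_1^*(h)]&=\{x\in\cD_h\cap\cI:\Gamma(x)<h\},\\
[x_2^*(h),b)&=\{x\in\cD_h\cap\cI:\Gamma(x)>h\}.
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
On a component of $\cC_h$, the function $\Delta:=\tilde U-\tilde g$ is positive and satisfies $\Delta''=G/\kappa$. It vanishes at both endpoints, so $G<0$ somewhere in the component. At an endpoint that belongs to $\cI$ we also have $\Delta'=0$, by \eqref{eq:contact}. Taylor's formula then shows that $G>0$ at points of the component arbitrarily close to that endpoint.

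If there were two components, $G$ would thus take the signs $-,+,-$ at three successive points of $\cI$. Together with Lemma \ref{lem:G}(ii), this gives three zeros in $\cI$, which is excluded. So $\cC_h$ is connected.

By Theorem \ref{thm:VI}(ii), $\cC_h$ differs from $\cI$ and contains every point of $\cI$ where $G<0$. By Lemma \ref{lem:G}(i), it therefore contains an interval $(a,a+\eps)$ if $h\le\Gamma(a)$, an interval $(b-\eps,b)$ if $h\ge\Gamma(b)$, and the point $\Gamma^{-1}(h)$ otherwise. In each case \eqref{eq:sides} follows because $\Gamma$ is strictly increasing.
\end{proof}

\begin{remark}
The three ranges of $h$ in this proof are the cases (A.3), (A.1) and (A.2) of \cite{CDP}, in that order. On $\cC_h$ we have $V=\widehat M-c_1x^{q_1}-c_2x^{q_2}$, where the line $c_1y+c_2$ meets $\tilde g$ at both boundaries and is tangent to it at those in $\cI$. These are the algebraic equations of \cite[Section 3.4]{CDP}. When solving them one should also check that the line lies above $\tilde g$, since the zero line with boundaries $a$ and $b$ satisfies the equations too.
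\end{remark}

\section{Monotonicity and continuity of the stopping boundaries}\label{sec:bdry}

We now let $h$ vary. The next lemma says that if an immediate trade is optimal, then it remains optimal when the holding is moved further away from the target $\Gamma(x)$.

\begin{lemma}\label{lem:triangle}
Let $h,h'\in\cH$ and $x\in\cD_h$. If $h$ lies between $h'$ and $\Gamma(x)$, then $x\in\cD_{h'}$.
\end{lemma}
\begin{proof}
Fix $\tau\in\cT_x$ and consider the seminorm $\|u\|:=\bigl(\E_x[e^{-2r\tau}\gamma(S_\tau)u(S_\tau)^2]\bigr)^{1/2}$ on $C(\bI)$. Since $A\gamma\le0$, formula \eqref{eq:dynkin} gives $\|1\|^2\le\gamma(x)$. Since $x\in\cD_h$, we have $\|h-\Gamma\|^2\le U(x,h)=\gamma(x)(h-\Gamma(x))^2$. By the triangle inequality,
\begin{align*}
\|h'-\Gamma\|&\le|h'-h|\,\|1\|+\|h-\Gamma\|\\
&\le\sqrt{\gamma(x)}\,\bigl(|h'-h|+|h-\Gamma(x)|\bigr)=\sqrt{\gamma(x)}\,|h'-\Gamma(x)| .
\end{align*}
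Squaring and taking the supremum over $\tau$ gives $U(x,h')\le g(x,h')$.
\end{proof}

\begin{theorem}\label{thm:mono}
Under Assumption \ref{ass}, the boundaries $x^*_1$ and $x^*_2$ are non-decreasing on $\cH$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:triangle}, a point of the first set in \eqref{eq:sides} stays in that set when $h$ increases. A point of the second set stays in that set when $h$ decreases.
\end{proof}

For continuity we use the idea, found in \cite{CDP,DeA}, that a jump would force $G$ to vanish on an interval. In the variable $y$ it only requires that a limit of affine functions is affine.

\begin{theorem}\label{thm:cont}
Under Assumption \ref{ass}, the boundaries $x^*_1$ and $x^*_2$ are continuous on $\cH$. Moreover, for each $(x,h)\in\cI\times\cH$ we have, $\P$-a.s., $\tau^*_{x',h'}\to\tau^*_{x,h}$ as $(x',h')\to(x,h)$.
\end{theorem}
\begin{proof}
Let $h_n\to h$ and $x^*_i(h_n)\to\xi_i$ for $i=1,2$. By compactness it is enough to show that $\xi_i=x_i^*(h)$. We pass to the limit in Theorem \ref{thm:VI}(ii), using the continuity of $U$ and $g$. This shows that $\tilde U(\,\cdot\,,h)$ is affine in $y$ for $x\in(\xi_1,\xi_2)$, and that it equals $\tilde g(\,\cdot\,,h)$ for $x\notin[\xi_1,\xi_2]$. The second fact gives
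\[
\xi_1\le x_1^*(h)<x_2^*(h)\le\xi_2 .
\]
If an outer inequality were strict, then $\tilde g(\,\cdot\,,h)=\tilde U(\,\cdot\,,h)$ would be affine on a non-empty open interval. By \eqref{eq:Gg}, $G(\,\cdot\,,h)$ would vanish there, contrary to Assumption \ref{ass}.

For the stopping times, write
\[
\tau^*_{x,h}=T_-\bigl(x_1^*(h)/x\bigr)\wedge T_+\bigl(x_2^*(h)/x\bigr),
\]
where $T_-(c):=\inf\{t\ge0:S^1_t\le c\}$ and $T_+(c):=\inf\{t\ge0:S^1_t\ge c\}$ take values in $[0,\infty]$. By continuity of paths, $T_+$ is left-continuous, and its right limit at $c$ is $\inf\{t\ge0:S_t^1>c\}$. For fixed $c>0$ this limit equals $T_+(c)$ a.s., by the strong Markov property and because a Brownian motion with drift exceeds its starting point immediately. So $T_+$ is a.s.\ continuous at each fixed level. The same holds for $T_-$ by symmetry, and the claim follows.
\end{proof}

\section{Choice of the initial stock holding}\label{sec:h}

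Both results of this section come from freezing the optimal stopping time and varying the holding. For $(x,h)\in\cI\times\cH$ put
\[
\hat\gamma_h(x):=\E_x\left[\int_0^{\tau^*_{x,h}}e^{-2rt}\sigma^2S_t^2\,\ud t\right],\qquad
F(x,h):=2\,\E_x\left[\int_0^{\tau^*_{x,h}}e^{-2rt}\bigl(h-p(S_t)\bigr)\sigma^2S_t^2\,\ud t\right].
\]
Expanding the square in $f$ gives, for all $h'\in\cH$,
\begin{equation}\label{eq:parabola}
V(x,h')\le J(x,h',\tau^*_{x,h})=V(x,h)+(h'-h)F(x,h)+(h'-h)^2\hat\gamma_h(x).
\end{equation}
Differentiability in $h$ now follows by the usual envelope argument (see \cite{MS}), which is also the one used in \cite{CDP}.

\begin{proposition}\label{prop:dh}
Under Assumption \ref{ass}, $V\in C^1(\cI\times\cH)$ and $\partial_hV=F$, with one-sided derivatives at the ends of $\cH$.
\end{proposition}
\begin{proof}
The function $F$ is continuous by Theorem \ref{thm:cont} and dominated convergence. Use \eqref{eq:parabola} as written and with $h$ and $h'$ exchanged. Since $\hat\gamma_h,\hat\gamma_{h'}\le\gamma$, we get
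\[
(h'-h)F(x,h')-(h'-h)^2\gamma(x)\le V(x,h')-V(x,h)\le(h'-h)F(x,h)+(h'-h)^2\gamma(x).
\]
Hence $\partial_hV=F$. The continuity of $\partial_xV$ is part of Theorem \ref{thm:VI}.
\end{proof}

If $x\in\cC_h$, then $\tau^*_{x,h}>0$ a.s., so $\hat\gamma_h(x)>0$ and we may define
\[
\widehat\Gamma_h(x):=\frac1{\hat\gamma_h(x)}\,\E_x\left[\int_0^{\tau^*_{x,h}}e^{-2rt}p(S_t)\sigma^2S_t^2\,\ud t\right].
\]
This is a weighted average of values of $p$ on $\cI$, so it lies in $(p(a),p(b))$. The next proof makes precise an observation from the start of \cite[Section 4]{CDP}. It uses neither Proposition \ref{prop:dh} nor Assumption \ref{ass}.

\begin{theorem}\label{thm:hstar}
For each $x\in\cI$, the function $V(x,\,\cdot\,)$ attains its minimum on $\cH$. Every minimiser $h^*$ satisfies $x\in\cC_{h^*}$ and
\[
h^*=\widehat\Gamma_{h^*}(x)\in\bigl(p(a),p(b)\bigr).
\]
\end{theorem}
\begin{proof}
A minimiser exists by continuity. Since $\Gamma(x)\in\cH$, Lemma \ref{lem:G}(i) and Theorem \ref{thm:VI}(ii) give $V(x,h^*)\le V(x,\Gamma(x))<M(x)$. Thus $x\in\cC_{h^*}$. By \eqref{eq:parabola}, the strictly convex parabola $h'\mapsto J(x,h',\tau^*_{x,h^*})$ lies above $V(x,\,\cdot\,)$ and touches it at $h^*$. So $h^*$ minimises the parabola on $\cH$. Its vertex is at $\widehat\Gamma_{h^*}(x)\in(p(a),p(b))$, and this point must therefore be $h^*$.
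\end{proof}

An optimal strategy is thus to start with $h^*$ shares, wait until $\tau^*=\tau^*_{x,h^*}$, and then hold $\Gamma(S_{\tau^*})$ shares.

\section{Remarks on the role of Assumption \ref{ass}}\label{sec:example}

We end by showing that Assumption \ref{ass} cannot be dropped from Proposition \ref{prop:shape}. The example has a very large ratio $b/a$, far from the values in the numerical examples of \cite{CDP}.

\begin{proposition}\label{prop:example}
Choose the parameters so that $d=1+\delta$, $a=\hat a=\delta^4$ and $b=1$, and let $h=p(b)$. For all sufficiently small $\delta>0$ the set $\cC_h$ is disconnected. In particular, Assumption \ref{ass} fails.
\end{proposition}
\begin{proof}
Here $q_1+q_2=-\delta$, and $q_1\to\sqrt2$ as $\delta\to0$. Let $w:=R[x^{-1-d}-1]\ge0$, which is a positive multiple of $R[h-p]=\gamma(h-\Gamma)$. Then $\tilde g(y)$ is a positive constant multiple of
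\[
\phi(x):=d^2x^{-q_2}w(x)^2/\gamma(x).
\]
We show that $\phi$ has a dip to the left of its maximum. From $Ax^2=\sigma^2x^2$ and $Ax^{1-d}=-d\sigma^2x^{1-d}$ we find
\[
w=w_0-w_0(a)\frac{\chi}{\chi(a)},\qquad\gamma=\gamma_0-\gamma_0(a)\frac{\chi}{\chi(a)},
\]
where
\[
w_0:=\frac{x^{-\delta}}{d}+x^2-\Bigl(1+\frac1d\Bigr)x^{q_1},\qquad\gamma_0:=x^{q_1}-x^2,\qquad\chi:=x^{q_2}-x^{q_1}.
\]
For small $\delta$ we have $1<q_1<3/2$. Hence, uniformly on $[a,\delta^2]$, the functions $dw_0$, $\gamma_0$ and $\chi$ equal $x^{-\delta}$, $x^{q_1}$ and $x^{q_2}$ up to factors $1+O(\delta)$. So on this interval
\[
\phi_0:=d^2x^{-q_2}w_0^2/\gamma_0=x^{-\delta}\bigl(1+O(\delta)\bigr),\qquad 1-w/w_0=(a/x)^{q_1}\bigl(1+O(\delta)\bigr).
\]
Also $w_0$ decreases and $\gamma_0$ increases there, which gives $0\le w/w_0\le\gamma/\gamma_0\le1$. Therefore $(w/w_0)^2\phi_0\le\phi\le\phi_0$ on $(a,\delta^2]$, and
\begin{equation}\label{eq:asym}
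\sup_{(a,\delta^2]}\phi\le1+o(1),\qquad\log\phi(\delta^k)=k\,\delta\log(1/\delta)+O(\delta)\quad\text{for }k=2,3 .
\end{equation}
On the other hand, for fixed $\xi\in(0,1)$,
\[
\lim_{\delta\to0}\phi(\xi)=\frac{(1+\xi^2-2\xi^{\sqrt2})^2}{1-\xi^{2-\sqrt2}}.
\]
This limit exceeds $1$ if $\xi$ is small, because $2-\sqrt2<\sqrt2$.

For small $\delta$, then, $\phi$ attains its maximum at some $x_m\in(\delta^2,1)$. By \eqref{eq:asym} we also have $\phi(\delta^2)<\phi(\delta^3)\le\phi(x_m)$. The least concave majorant of $\tilde g$ agrees with $\tilde g$ at a maximum point, and it exceeds $\tilde g$ at any point that has larger values on both sides. By Theorem \ref{thm:VI}(ii), $x_m\in\cD_h$ and $\delta^2\in\cC_h$. Since $h>\Gamma(b)$, Lemma \ref{lem:G}(i) shows that $\cC_h$ also contains an interval $(1-\eps,1)$. Hence $\cC_h$ is disconnected, and Assumption \ref{ass} fails by Proposition \ref{prop:shape}.
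\end{proof}

\end{document}
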